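# The Complexity of Consistent Low-Rank Matrix Completion under Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent matrix completion asks for any matrix of rank at most $r$ that agrees with a given set of entries. In rank one the problem is efficiently solvable for all matrices and all sampling patterns. In higher rank it is known to be hard on specially designed patterns. We determine its complexity on almost all $n\times n$ patterns, for every fixed rank $r\ge2$ and all sampling rates outside a narrow window. With at most $2n(r-C\log^3r)$ random positions, every array of values has a real completion, and one can be found in polynomial time. From $2n(r+C)$ up to $n^{2-\delta}$ random positions, the problem is NP-hard under randomized reductions. The hard matrices are chosen after the pattern, but they are incoherent and well conditioned, and beyond $4n\log n$ positions they are uniquely determined by the observations. With $n^{2-o(1)}$ positions, the problem is solvable in subexponential time.

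## I. Introduction

Sparse vectors and low-rank matrices can both be recovered from few measurements, but the two theories offer different kinds of guarantee. In compressive sensing, one random measurement matrix serves all sparse vectors at once [3]. In matrix completion, the matrix is usually fixed first and the positions are drawn afterwards. An incoherent matrix is then recovered by nuclear norm minimization [4], and $O(\mu nr\log n)$ entries are now known to suffice, where $\mu$ is the coherence [5]. Without incoherence, most rows and columns can still be recovered [6]. Guarantees for many matrices on one pattern use stronger assumptions, because the observations need not determine an incoherent matrix [7].

Dai, Kerman and Milenkovic [1], [2] removed uniqueness from the question by asking for any low-rank matrix *consistent* with the observations. This problem makes sense for every low-rank matrix at every sampling rate. They introduced a geometric objective function and gave guarantees for rank one with arbitrary sampling, and for arbitrary rank with full sampling. They left the other cases open. Their experiments showed good performance at low and at high sampling rates, with a difficult region in between [2].

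Two lines of work bear on this problem. The first proves NP-hardness, starting with Peeters [8] and continuing with approximate versions [9], [10]. These reductions encode the hard instance in the pattern, so they do not apply to typical patterns. The second studies the rank needed to complete arbitrary data. Bernstein, Blekherman and Sinn [11] bound it by twice the generic completion rank, and for generic data they give another bound through graph cores. On sparse random patterns and for large $r$, both bounds stop at about half of the $2nr$ parameters.

We ask for which sampling rates a typical pattern admits an efficient algorithm that works for *every* rank-$r$ matrix. The answer has three parts.

1. **Above the parameter count the problem is hard on almost every pattern.** This holds already in rank two, and up to $n^{2-\delta}$ samples. Random positions, bounded coherence, bounded condition number and uniqueness together do not make it tractable. Unless NP = RP, no choice of objective function yields an efficient search with the scope of the rank-one guarantee in [1].
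2. **Below the parameter count the problem is easy for all data.** The algorithm perturbs a point at which the geometric objective vanishes regardless of the observed values. The easy and hard ranges are separated by only $O(\log^3r)$ samples per row.
3. **The upper end of the hard range is sharp**, unless NP has subexponential algorithms.

Section II fixes the model and lists the tools. Section III shows how singular points produce completions. Section IV states the main theorem and splits it into three results, and Section V concludes. The proofs are in the Appendices.

## II. Consistent Completion and Preliminaries

### A. The problem

Let $\Omega\subset[n]\times[n]$ be a pattern and $X_\Omega\in\mathbb R^\Omega$ an array of observations. A *completion* is a real matrix of rank at most $r$ that equals $X_\Omega$ on $\Omega$. The problem is
$$(P0):\quad\text{find a completion of }X_\Omega .$$

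Completions of rational data may be irrational, so the input includes a precision $L$, written in unary. An algorithm *solves $(P0)$ on $\Omega$* if, for every rational $X_\Omega$ that has a completion, it returns with probability at least $2/3$ a matrix within $2^{-L}$ of a completion in every entry.

Each position belongs to $\Omega$ independently with probability $p=p(n)$, a rational number computable in time polynomial in $n$. Put
$$\rho=np/2 .$$
There are about $2n\rho$ observations and about $2nr$ parameters, so the counts balance at $\rho=r$. The rank is fixed, logarithms are natural, and "with high probability" (w.h.p.) refers to $n\to\infty$.

The *coherence* of a rank-$r$ matrix is $\frac nr\max\|Pe_i\|^2$, the maximum being over $i$ and over the projections $P$ onto its row and column spaces. Its *condition number* is $\sigma_1/\sigma_r$.

### B. Factorizations

We view $\Omega$ as a bipartite graph whose $2n$ vertices are the rows and columns. A factorization $z=(U,W)$ gives each vertex $v$ a vector $z_v\in\mathbb R^r$, written $u_i$ for a row and $w_j$ for a column. Define
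$$\Phi(z)=\big(\langle u_i,w_j\rangle\big)_{(i,j)\in\Omega},\qquad J_z\dot z=\big(\langle\dot u_i,w_j\rangle+\langle u_i,\dot w_j\rangle\big)_{(i,j)\in\Omega}.$$
The Jacobian $J_z$ is the completion matrix of Singer and Cucuringu [12].

### C. Tools

Besides Hall's theorem and the Chernoff and Schwartz–Zippel bounds, we use the following facts.

**Local convergence** [13]. Let $np=d$ be constant, and give the rows i.i.d. marks from a finite set. The average, over rows or over columns, of a bounded function of the marked depth-$h$ neighborhood converges in probability to its mean on the marked Poisson$(d)$ Galton–Watson tree.

**Zero patterns** [14]. A list of $M$ polynomials of degree at most two in $D$ variables has at most $\binom{2M+D}{D}$ patterns of vanishing and nonvanishing.

**Dense subgraphs** [15]. For fixed $\alpha>0$ and large $n$, any $\alpha n^2$ positions contain a product of $r$ rows and at least $\alpha^rn/2$ columns.

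**Real algebraic computation** [16, Chs. 13–14]. Consider a formula in $s\ge2$ rational polynomials of bounded degree in $k$ variables. One can eliminate a bounded number of quantified variables, keeping degrees bounded. If the formula is quantifier-free, one can decide whether it has a solution and find one in a number field of degree $2^{O(k)}$. Each task takes time $s^{O(k)}$ times a polynomial in the input length.

## III. From Singular Points to Completions

For each column $j$, consider the space of vectors whose observed part is a multiple of the observed part of that column. The geometric objective $f_G$ of [1] vanishes at a subspace that meets all these spaces nontrivially.

Suppose that $\Phi(U,W)=0$ and that every $Uw_j$ is nonzero. Then $Uw_j$ vanishes at the observed positions of column $j$. Hence any $r$-dimensional space containing the columns of $U$ is a zero of $f_G$, whatever the data.

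Remark 2 of [1] proposes perturbing a zero of $f_G$ into a true solution. This is not always possible. In rank two, $\mathrm{span}(e_1,e_2)$ is a zero whenever no column observes both of the first two rows, even if the completion is unique and has a different column space. A transversality condition is sufficient.

Call $z$ a *regular zero* if $\Phi(z)=0$ and $J_z$ maps onto $\mathbb R^\Omega$.

**Theorem 1.** *If $\Omega$ has a regular zero, then every real array on $\Omega$ has a completion. Given an integer regular zero, $(P0)$ can be solved on $\Omega$ in polynomial time.*

The surjectivity of a quadratic map with a regular zero is classical; see [17, Ch. 20]. Appendix A gives the effective version. The difficulty lies in constructing such a zero.

*Example 1.* Let $r=2$, $u_i=e_1$ and $w_j=e_2$. Then $(J_z\dot z)_{ij}=\dot u_{i,2}+\dot w_{j,1}$, so $z$ is regular exactly when $\Omega$ is a forest. Only half of the unknowns appear. The same loss occurs in every rank if rows and columns use complementary sets of coordinates.

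To avoid this loss we use sparse vectors, arranged so that the neighbors of each vertex together use almost every coordinate. For large $r$, put
$$q=r-4,\qquad k=\Big\lfloor\tfrac12\log\frac{q}{200\log q}\Big\rfloor .$$

**Construction.**

1. For each row $i$, let $S_i$ be the set of values of $k$ independent uniform draws from $[q]$.
2. For each column $j$, let $T_j=[q]\setminus\bigcup_{(i,j)\in\Omega}S_i$.
3. Support $u_i$ on $S_i\cup\{q+1,q+2\}$ and $w_j$ on $T_j\cup\{q+3,q+4\}$. Fill these coordinates with independent uniform integers from $[n^3]$.

Adjacent vertices have disjoint supports, so $\Phi(z)=0$.

## IV. Performance Guarantees and Their Limits

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every fixed $r\ge2$.*

1. *(Low rates.) If $\rho\le r-C\log^3r$, then w.h.p. every real array on $\Omega$ has a completion, and a randomized polynomial-time algorithm solves $(P0)$ on $\Omega$.*
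2. *(Intermediate rates.) Let $\rho\ge r+C$ and $p\le n^{-\delta}$ for a fixed $\delta>0$. If a randomized polynomial-time algorithm solves $(P0)$ on a set of patterns whose probability stays bounded away from zero, then $\mathrm{NP}=\mathrm{RP}$. This remains true if the algorithm need only handle observations of matrices with coherence at most $50$ and condition number at most $2$. When $\rho\ge2\log n$, one may also promise that the completion is unique.*
3. *(High rates.) For every $p$, w.h.p. a deterministic algorithm solves $(P0)$ on $\Omega$ in time $\exp\big((p^{-r}\log n)^{O(1)}\big)$ times a polynomial in the input length.*

For $p=n^{-o(1)}$, the first factor in part 3 is $\exp(n^{o(1)})$. The reduction behind part 2 therefore cannot extend to such rates unless NP has randomized subexponential algorithms.

### A. Proof of Theorem 2

The three parts need different methods, which we develop in Appendices B, C and D.

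**Theorem 3 (Low rates).** *If $\rho\le r-C\log^3r$, the Construction yields a regular zero w.h.p.*

**Theorem 4 (Intermediate rates).** *Let $\rho\ge r+C$ and $p\le n^{-\delta}$. There is a randomized polynomial-time map from Boolean circuits $\varphi$ to instances $(n,\Omega,X_\Omega)$ with the following properties as the circuit size grows. The law of $\Omega$ is within $o(1)$ of the sampling model in total variation. With probability $1-o(1)$:*

- *a satisfying assignment of $\varphi$ can be read from any matrix within $1/4$ of a completion;*
- *if $\varphi$ is satisfiable, some completion has coherence at most $50$ and condition number at most $2$;*
- *if $\rho\ge2\log n$ and $\varphi$ has exactly one satisfying assignment, the completion is unique.*

**Theorem 5 (High rates).** *W.h.p., $(P0)$ on $\Omega$ reduces to $n^{O(t)}$ semialgebraic problems in $O(t)$ variables, where $t=\lceil3(r+1)p^{-r}\log n\rceil$. These can be solved within the time stated in part 3.*

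Theorems 1 and 3 give part 1. Indeed, by Markov's inequality, w.h.p. the pattern is one on which the Construction succeeds with probability at least $2/3$.

For part 2, run the supposed algorithm on the instance of Theorem 4, with $L=2$ and a polynomial time limit, and check the resulting assignment. A satisfiable circuit is accepted with probability bounded away from zero, and an unsatisfiable one never is. Hence NP = RP. Under the uniqueness promise, the same procedure handles circuits with at most one satisfying assignment, which implies NP = RP by Valiant and Vazirani [18].

Part 3 is Theorem 5. ∎

### B. Scope of the results

*Remark 1.* Part 2 concerns algorithms that handle all matrices on a given pattern, as in compressive sensing and in the rank-one case of [1]. The hard matrix depends on $\Omega$, so there is no conflict with [4]–[6]. The result shows that the independence assumed in [4], [5] is needed for computational reasons, even when uniqueness is granted. It does not address algorithms allowed to return a larger rank.

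*Remark 2.* The completions in part 1 may have very large unobserved entries, although their integer parts have polynomially many bits. Part 1 is vacuous for small $r$, and the window $r-C\log^3r<\rho<r+C$ remains open.

## V. Conclusion

On almost all patterns, consistent completion passes from tractable to NP-hard at the parameter count, up to a polylogarithmic additive term in the rank. It stays hard at all rates up to $n^{-\delta}$. Below the threshold, data-independent zeros of the geometric objective lead to a completion of any data. Above it, the guarantee available in rank one has no efficient counterpart in any higher rank unless NP = RP.

## Appendix

### A. Proof of Theorem 1

Let $z$ be a regular zero, let $R$ be a right inverse of $J_z$, and let $x=X_\Omega$. All norms are maximum norms or the induced operator norm. For $T>0$,
$$\Phi(Tz+y/T)=J_zy+\Phi(y)/T^2 .$$
A fixed point of $\Psi(y)=R\big(x-\Phi(y)/T^2\big)$ therefore gives a completion.

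Put $M=2\|R\|\max(1,\|x\|)$ and choose an integer $T$ with $T^2\ge4r\|R\|M$. On the ball $\|y\|\le M$, the map $\Phi$ is bounded by $rM^2$ and is $2rM$-Lipschitz. Thus $\Psi$ is $\frac12$-Lipschitz there and takes values of norm at most $3M/4$. It has a fixed point, and the iterates from $0$ converge to it geometrically.

For integer $z$ and rational $x$, Gaussian elimination gives $R$, $M$ and $T$ of polynomial bit length. Polynomially many iterations, each rounded to polynomially many bits, reach the required accuracy. ∎

### B. Proof of Theorem 3

Let $\tau=C_0\log^3q$, with $C_0$ fixed in Lemma 1. It suffices to treat large $q$ and
$$d:=np=2q-4\tau .$$
Increasing $C$ disposes of small ranks. Lower rates follow because deleting positions enlarges the sets $T_j$ and deletes rows of the Jacobian.

It also suffices to find one real $z$, supported within the prescribed sets, for which $J_z$ is onto. A maximal minor is then a nonzero polynomial of degree at most $n^2$, so the random filling fails with probability at most $1/n$.

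**Lemma 1.** *Let $q-k\le q'\le q$, $|m-2q|\le2q^{0.6}$ and $\kappa=2+q^{-1/3}$. Let $A_1,\dots,A_m$ be independent, each the set of values of $k$ uniform draws from $[q']$. With probability at least $1-q^{-20}$, all weights $\lambda_a\in[1/\kappa,1]$ with sum at most $q'-\tau$ satisfy*
$$\sum_{a\in I}\lambda_a\le\Big|\bigcup_{a\in I}A_a\Big|\qquad\text{for all }I\subset[m].\tag{1}$$

*Proof.* We establish two properties of all sets $Z\subset[q']$ of size $s\le q/2$:

- (i) $Z$ contains at most $s$ of the sets $A_a$;
- (ii) if $s\ge\tau$, then $Z$ meets at least $\kappa s$ of them.

These imply (1). If the union has size at most $q/2$, apply (i) to it. Otherwise let $Z$ be its complement. When $|Z|<\tau$, the bound on the total weight suffices. When $|Z|\ge\tau$, the sets meeting $Z$ are outside $I$ and have weight at least $|Z|$, so $I$ has weight at most $q'-|Z|$.

Property (i) fails with probability at most
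$$\sum_{1\le s\le q/2}\binom qs\binom m{s+1}\Big(\frac s{q'}\Big)^{k(s+1)}\le\sum_{1\le s\le q/2}\Big[25\Big(\frac s{q'}\Big)^{k-2}\Big]^{s+1}.$$
For large $q$, the bracket is at most $q^{-30}$ when $s\le\sqrt q$ and at most $1/2$ throughout. The sum is $o(q^{-20})$.

For (ii), put $g=\kappa s$. A given set meets $Z$ with a probability $\theta$ satisfying $m\theta\le2kg$ and $1-\theta\le e^{-ks/q}$. So the probability that at most $g$ sets meet $Z$ is at most
$$(1-\theta)^{m-g}\sum_{h\le g}\frac{(2kg)^h}{h!}\le(2ek)^ge^{-ks(m-g)/q}.$$
We have $k(m-g)/q\ge2k-1-3ks/q$, $(2ek)^\kappa=O(\log^2q)$ and $qe^{-2k}=O(\log q)$. A union bound over sets of size $s$ therefore gives
$$\Big(\frac{C_1\log^3q}{s}\,q^{1.5s/q}\Big)^s$$
with $C_1$ absolute. The base is log-convex in $s$. With $C_0=4C_1$ and $q$ large, it is at most $1/2$ at $s=\tau$ and at $s=q/2$, hence in between. The total is at most $2^{1-\tau}$. ∎

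The next lemma converts a matching condition into a rank bound. It combines the determinant argument of Lück [19] with the fact that edge signs on a tree can be removed by changing vertex signs. Peled [20] used local limits, by a different method, to compute generic rigidity ranks of random graphs. Here the point is not generic.

Call an edge *$h$-cyclic* if the edges within distance $h$ of it in the line graph contain a cycle.

**Lemma 2.** *Fix $\Delta,q,M$ and $\eta>0$. There is an $h$ with the following property. Let a bipartite graph have edge set $E$, maximum degree at most $\Delta$, and vectors $z_v\in\{-M,\dots,M\}^q$. Suppose each edge can be assigned to an endpoint so that, at every vertex, the vectors at the far ends of its assigned edges are linearly independent. Then*
$$|E|-\operatorname{rank}J_z\le\eta|E|+\#\{h\text{-cyclic edges}\}.$$

*Proof.* Multiply the two terms in row $e$ of $J_z$ by scalars $a_e$ and $b_e$. Choosing each pair to be $(1,0)$ or $(0,1)$ according to the assignment gives a block diagonal matrix of full row rank. A maximal minor is linear in each pair $(a_e,b_e)$, and the vectors $(1,\pm1)$ span the plane. Hence some choice $(a_e,b_e)=(1,\sigma_e)$ with $\sigma_e=\pm1$ gives a matrix $J_\sigma$ of full row rank.

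Let $A=J_zJ_z^T$ and $A_\sigma=J_\sigma J_\sigma^T$. Both have spectrum in $[0,\Lambda]$, where $\Lambda=2\Delta qM^2$. The matrix $A_\sigma$ is integral and positive definite, so its determinant is at least one. It therefore has at most $2|E|\log\Lambda/\log h$ eigenvalues below $h^{-1/2}$. Thus
$$\operatorname{tr}(I-A_\sigma/\Lambda)^h\le|E|\Big(\frac{2\log\Lambda}{\log h}+e^{-\sqrt h/\Lambda}\Big)\le\eta|E|$$
for large $h$.

If $e$ is not $h$-cyclic, there are vertex signs with $\sigma_{ij}=\epsilon_i\epsilon'_j$ on all edges within distance $h$ of $e$. On these edges, the principal submatrices of $A$ and $A_\sigma$ are conjugate by the diagonal matrix with entry $\epsilon_i$ at $(i,j)$. So $(I-A/\Lambda)^h$ and $(I-A_\sigma/\Lambda)^h$ have the same $(e,e)$ entry. All their diagonal entries lie in $[0,1]$, and $\dim\ker A\le\operatorname{tr}(I-A/\Lambda)^h$. The claim follows. ∎

**Step 1: sharing the edges.** Write $d_a$ for the degree of $a$. Give the endpoint $a$ of an edge $ab$ the weight
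$$\lambda_a(ab)=\frac12+\frac{d_b-d_a}{2d}.$$
The two weights of an edge sum to one. The total weight at $a$ is
$$\frac d2-\frac{(d_a-d)^2}{2d}+\frac1{2d}\sum_{b\sim a}(d_b-d).\tag{2}$$
Call $a$ *good* if $d_a\le2d$ and its weights satisfy (1) with respect to the sets $S_i$ or $T_j$ of its neighbors.

Consider the root $a$ of the Galton–Watson tree. With probability $1-o(q^{-20})$, it and all its neighbors have degree within $q^{0.6}$ of $d$, and $\sum_b(d_b-d)\le2d\log q$. The latter holds because $\sum_b(d_b-1)$ is Poisson$(dd_a)$ given $d_a$. Condition on such a tree. The weights lie in $[1/\kappa,1]$, and by (2) their sum is at most $d/2+\log q\le q-k-\tau$.

If the root is a column, Lemma 1 applies directly.

If the root is a row $i$, condition also on $S_i$. The sets $T_j$ of its neighbors are independent, and their laws are invariant under permutations of $[q]\setminus S_i$. Each has mean size at least
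$$(q-k)(1-1/q)^{kd_j}\ge(200-o(1))\log q .$$
Indicators of empty boxes are negatively associated and obey Chernoff's bound [21]. So with probability $1-o(q^{-20})$ all these sets have size at least $k$. Given their sizes they are uniform, and each can be coupled to contain $k$ independent uniform draws from $[q]\setminus S_i$. Lemma 1 applies again.

The root is therefore bad with probability at most $2q^{-20}$. By Cauchy–Schwarz, $\mathbb E[d_a\mathbf 1_{\rm bad}]\le3q^{-9}$. Apply local convergence to $d_a\mathbf 1_{\rm good}$, and use $|\Omega|/n\to d$. W.h.p., all but $7q^{-9}n$ edges lie in the graph $G$ induced by the good vertices.

**Step 2: the first $q$ coordinates.** Allow an edge $ab$ of $G$ to use the pair $(a,c)$ whenever $c$ belongs to the set of $b$, and symmetrically. For any edge set $F$, summing (1) over the vertices shows that $F$ may use at least $|F|$ pairs. By Hall's theorem, the edges can be given distinct pairs. Assign each edge to the vertex in its pair.

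Color $G$ with at most $4d^2+1$ colors so that vertices with a common neighbor get different colors. In coordinate $c$ of the set of $v$, place an indeterminate indexed by $c$ and the color of $v$. At each vertex, the far vectors of the assigned edges have a square submatrix with nonzero diagonal whose nonzero entries are distinct indeterminates. Its determinant is a nonzero polynomial.

The number of possible such polynomials is bounded in terms of $q$. One integer substitution, of size bounded in terms of $q$, keeps them all nonzero. Lemma 2 now applies, and by local convergence only $o(n)$ edges are $h$-cyclic. Taking $\eta$ small, we obtain a set $D\subset\Omega$ with $|D|\le8q^{-9}n$ such that perturbations of the first $q$ coordinates produce arbitrary values on $\Omega\setminus D$.

**Step 3: the last four coordinates.** The probability that some set of $b\le d^{-4}n$ vertices spans at least $3b/2$ edges is at most
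$$\sum_b\Big(\frac{2en}b\Big)^b\Big(\frac{ebd}{6n}\Big)^{3b/2}\le\sum_b\Big(2d^{3/2}\sqrt{b/n}\Big)^b=o(1).$$
The set $V_D$ of endpoints of $D$ has size below $d^{-4}n$. So w.h.p. it can be ordered with each vertex having at most two earlier neighbors.

In the last four coordinates, put $(1,i,0,0)$ at rows $i\in V_D$, put $(0,0,1,j)$ at columns $j\in V_D$, and put zero elsewhere. The earlier neighbors of a vertex have independent vectors. Choosing perturbations of these coordinates one vertex of $V_D$ at a time, we can produce arbitrary values on the edges inside $V_D$ and zero on all other edges. The range of $J_z$ thus contains every array supported on $D$. With Step 2, $J_z$ is onto. ∎

### C. Proof of Theorem 4

We first show that a sparse part of the pattern fixes most vectors of every completion. We then hide a network computing $\varphi$ in the rest of the pattern, and use the fixed vectors to control it.

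Assume $\delta\le1/2$, and take $\delta=1/2$ whenever $p\le n^{-1/2}$. Let $d=2r+d_0+\lceil30/\delta\rceil$, where $d_0$ is a large absolute constant. The sampling model is the union of independent patterns $\Omega_1$ and $\Omega_2$ with rates $d/n$ and $p_2\ge p-d/n$. For a suitable absolute $C$ and large $n$, we have $p_2\ge512/n$.

#### 1) The background matrix

Give row $i$ and column $i$ the *background vector*
$$u_i=w_i=e_{c(i)}+\varepsilon\,(1,i,\dots,i^{r-1}),\qquad c(i)\equiv i\ (\mathrm{mod}\ r),\quad\varepsilon=n^{-r^2},$$
and let $X^0=UW^T$. Every $r\times r$ minor of $U$ is an integer polynomial in $\varepsilon$ with coefficients $O(n^{r^2-r})$, and its leading coefficient is a Vandermonde determinant. So for large $n$ any $r$ of these vectors are independent.

Let $e(B)$ count the edges of $\Omega_1$ inside a vertex set $B$.

**Lemma 3.** *W.h.p. the following hold.*

- *(a) $e(B)\le d|B|/100$ whenever $|B|\le n/100$.*
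- *(b) $e(B)\le(d/2-3)|B|$ whenever $|B|\le1.99n$.*
- *(c) The largest set $K$ inducing minimum degree at least $0.8d$ in $\Omega_1$ omits at most $n/100$ vertices.*

*Proof.* Part (a) fails with probability at most
$$\sum_{b\le n/100}\big[(2en/b)(25eb/n)^{d/100}\big]^b=o(1).$$

For (b) we may assume $|B|>n/100$. The mean of $e(B)$ is at most $0.4975d|B|$. It exceeds $0.499d|B|$ with probability at most $e^{-cdn}$ for an absolute $c>0$. For large $d_0$, a union bound over $4^n$ sets suffices.

For (c), w.h.p. at most $n/1000$ vertices have degree below $0.9d$. Delete them, and then repeatedly delete vertices with fewer than $0.8d$ remaining neighbors. Each later deletion has more than $0.1d$ previously deleted neighbors. If the deleted set reached size $\lfloor n/100\rfloor$, it would violate (a). ∎

For a factorization $z'$ and $g\in GL_r(\mathbb R)$, define
$$B_g=\{\text{rows }i:\ u_i'=gu_i\}\cup\{\text{columns }j:\ w_j'=g^{-T}w_j\}.$$

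**Lemma 4.** *W.h.p., every factorization $z'$ whose product agrees with $X^0$ at all but at most $n$ positions of $\Omega_1$ has $|B_g|\ge1.99n$ for some $g$.*

*Proof.* Let $A(z')\subset[n]^2$ be the set of all positions where the product agrees with $X^0$. Fix a small $\alpha>0$.

*Structure of the agreement set.* Suppose $A(z')$ contains a product of $r$ rows and at least $r$ columns. This submatrix has rank $r$, so $u_i'=gu_i$ on those rows for an invertible $g$. Then all these rows and columns lie in $B_g$. By the fact on dense subgraphs, fewer than $\alpha n^2$ positions of $A(z')$ lie inside no $B_g$ of size at least $\alpha^rn/2$.

For $g\ne g'$, the sets $B_g$ and $B_{g'}$ share fewer than $2r$ vertices. For large $n$, there are thus $O(1)$ such sets of size at least $\alpha^rn/2$, and their sizes sum to at most $3n$. Among them, those smaller than $\alpha n$ contain at most $3\alpha n^2/4$ positions in total. The others number at most $3/\alpha$ and become disjoint after removing $O(1)$ vertices.

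A *skeleton* is a list of $\lfloor3/\alpha\rfloor$ disjoint, possibly empty, vertex sets. Let $f$ count the vertices in none of them, and let $O$ be the set of positions inside none of them. Say that $z'$ *fits* the skeleton if each set lies in some $B_g$ and $|A(z')\cap O|\le2\alpha n^2$. We have shown that every $z'$ fits a skeleton.

*Counting.* We claim that w.h.p., whenever $z'$ fits a skeleton,
$$|\Omega_1\cap A(z')\cap O|<rf+4n.\tag{3}$$
We use the double sampling method of Vapnik and Chervonenkis [22]. Draw $\Omega^+$ at rate $d/(\alpha n)$, and obtain $\Omega_1$ by keeping each of its positions with probability $\alpha$.

Condition on an $\Omega_1$ of size at most $2dn$ for which (3) fails, and fix a witness. By Markov's inequality, with probability at least $1/2$ we have $|\Omega^+|\le6dn/\alpha$ and the *trace* $\Omega^+\cap A(z')\cap O$ has size at most $10dn$.

Now condition instead on an $\Omega^+$ of size at most $6dn/\alpha$. There are at most $(4/\alpha)^{2n}$ skeletons. Treating $g$ and $g^{-T}$ as unrelated matrices, the factorizations fitting a given skeleton lie in a linear space of dimension $D\le rf+6r^2/\alpha$. By the bound on zero patterns, the number of their traces is at most
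$$\binom{2|\Omega^+|+D}{D}\le\alpha^{-D}e^{12dn+D}.$$
A trace of size at most $10dn$ keeps at least $rf+4n$ positions with probability at most $2^{10dn}\alpha^{rf+4n}$.

The powers $\alpha^{\pm rf}$ cancel. Hence (3) fails with probability at most $o(1)+O_{\alpha}(1)\,(C'\alpha^2)^n$, where $C'$ depends only on $r$ and $d$. A small $\alpha$ proves the claim.

*Conclusion.* Let $z'$ be as in the lemma, and take a skeleton that it fits. W.h.p. $|\Omega_1|\ge(d-1)n$. If all sets of the skeleton were smaller than $1.99n$, Lemma 3(b) would make the left side of (3) at least
$$(d-2)n-(d/2-3)(2n-f)=(d/2-3)f+4n\ge rf+4n .$$
This contradicts (3). ∎

#### 2) A network for the circuit

Write $\varphi$ with AND and XOR gates and constants. Encode false by $1$ and true by $2$, and let $\operatorname{mid}(x,y)=(x+y)/2$. For $x,y,c,s\in\{1,2\}$, the equation
$$\operatorname{mid}(\operatorname{mid}(x,y),1)=\operatorname{mid}(c,\operatorname{mid}(s,1))$$
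says exactly that $c$ is the AND and $s$ is the XOR of $x$ and $y$. Introduce variables for the midpoints and require the output to equal $2$. This gives a system of constraints of the forms
$$t=\text{constant},\qquad t\in\{1,2\},\qquad t+t''=2t'.$$
Its real solutions correspond bijectively to satisfying assignments, and all their values lie in $[1,2]$.

We encode the system in a bipartite graph $\Gamma$, whose vertices we call *nodes*. Each node carries an unknown vector with some coordinates prescribed, and each edge prescribes an inner product. Coordinates $3,\dots,r$ are always prescribed to be zero, and we omit them.

A node of type I has vector $(t,1)$, and a node of type II has vector $(1,t)$. Two such nodes have inner product $t+t'$ if their types differ, and $1+tt'$ otherwise.

Fix the least odd $\ell\ge\log_2n$. A *wire* of value $a$ is a path of length $\ell$ with alternating types and all edge values $a$. It enforces $t+t'=a$ at its ends and determines its inner nodes. Two wires in series, of values $0$ and $a$, join a type I row node $t$ to a type I row node $t+a$.

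Give each occurrence of a variable its own type I row node, and join consecutive occurrences by such a pair of wires with $a=0$. Implement the constraints as follows.

- For a constant, prescribe the first coordinate as well.
- For $t\in\{1,2\}$, add a type II column $t_2$, a type II row $t_3$ and a type I column $t_4$. Use wires from $t$ to $t_2$ and from $t_3$ to $t_4$, and single edges from $t_2$ to $t_3$ and from $t_4$ to $t$, all of value $3$. The equations are $t+t_2=t_3+t_4=3$ and $t_2t_3=t_4t=2$. They force $tt_2=2$, and they have exactly one solution for each $t\in\{1,2\}$.
- For $t+t''=2t'$, use wires to create type I rows $t'+1$ and $t''+2$. Join a column with free vector $(a,b)$ to $t$, $t'+1$ and $t''+2$, with values $-1,0,1$. These equations force $a\ne0$ and $t+t''=2t'$. Conversely, for a solution in $[1,2]$ they determine $a=2/(t''+2-t)$ and $b=-a(t'+1)$.

Solutions of $\Gamma$ thus correspond bijectively to satisfying assignments, and their vectors have squared norm at most $40$. The graph has maximum degree at most four, and every cycle contains a whole wire. It has $N=O(|\varphi|\log n)$ nodes. Choose $n$ polynomial in $|\varphi|$ so that $N\le n^{\delta/4}$.

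#### 3) Hiding the network

Draw $\Omega_1$ and $\Omega_2$, and compute the set $K$ of Lemma 3. Let $\pi$ be a uniformly random injection of the nodes into $K$ that sends rows to rows and columns to columns. Put
$$\Omega=\Omega_1\cup\Omega_2\cup\pi(\Gamma).$$

**Lemma 5.** *The law of $\Omega$ is within $o(1)$ of the law of $\Omega_1\cup\Omega_2$ in total variation.*

*Proof.* Fix $\Omega_1$ satisfying Lemma 3. Any $v$ nodes have specified images with probability at most $(2/n)^v$. Let $\mathcal L$ be the likelihood ratio of $\Omega_2\cup\pi(\Gamma)$ with respect to $\Omega_2$. With $\pi'$ an independent copy of $\pi$,
$$\mathbb E\mathcal L^2=\mathbb E\,p_2^{-|E(\pi\Gamma)\cap E(\pi'\Gamma)|}\le\sum_{F\subset E(\Gamma)}p_2^{-|F|}\,\mathbb P(\pi F\subset\pi'\Gamma).$$
If $F$ touches $v$ nodes and has $c$ components, the probability is at most $N^c(8/n)^v$. This bound is multiplicative over components. Hence $\log\mathbb E\mathcal L^2$ is at most the sum of $N(8/n)^vp_2^{-m}$ over connected $F$ with $m\ge1$ edges.

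There are at most $N16^m$ such $F$, since each is traced by a closed walk of length $2m$. Deleting one edge from every whole wire in $F$ leaves a forest, so $m-v+1\le m/\ell$ and $n^{m-v}\le2^m/n$. Also $v\le m+1$. Therefore
$$\log\mathbb E\mathcal L^2\le\frac{8N^2}n\sum_{m\ge1}\Big(\frac{256}{np_2}\Big)^m\le\frac{8N^2}n=o(1).$$
The total variation distance is at most $\frac12(\mathbb E\mathcal L^2-1)^{1/2}$. ∎

Identify the nodes with their images. Let $H$ consist of the nodes and all their neighbors in $\Omega$. W.h.p. the following hold.

- (E1) No edge of $\Omega_1\cup\Omega_2$ joins two nodes.
- (E2) No $\Omega_1$-neighbor of a node is adjacent to another node.
- (E3) Every vertex other than a node has at most $0.1d$ $\Omega_1$-neighbors in $H$.
- (E4) $H$ has $o(n)$ vertices and touches $o(n)$ edges of $\Omega_1$.

These follow from first moments and the bound $(2/n)^v$ on placements. The expected numbers of violations of (E1) and (E2) are $O(N^2p)=o(1)$. The expectations in (E4) are $O(Nnp)=o(n)$.

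For (E3), let $h=\lceil2/\delta\rceil\le0.1d$. The expected number of non-nodes with $h$ $\Omega_1$-neighbors among the non-nodes of $H$ is at most $2n(2dNp)^h=o(1)$. By (E2), at most one further $\Omega_1$-neighbor is a node.

#### 4) The observations

For each prescribed coordinate $c$ of each node, choose a separate $\Omega_1$-neighbor in $K$ and call it a *pin*. This is possible since $0.8d\ge r$. By (E1) and (E2), a pin is not a node and is adjacent to only one node.

Assign a vector $z_v$ to every non-node. A pin for coordinate $c$ gets $e_c$. The other non-nodes of $H$ get $0$. Vertices outside $H$ get their background vectors. Define $X_\Omega$ by the following table.

| Position | Observed value |
|---|---|
| between two non-nodes | the inner product of their vectors |
| between a node and one of its pins | the prescribed coordinate |
| between a node and any other non-node | $0$ |
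| an edge of $\Gamma$ | the value of that edge |

*Every solution gives a completion.* Use its vectors at the nodes and $z_v$ elsewhere. All vectors have squared norm at most $40$. By (E4), both factors have Gram matrix $(n/r)(I+o(1))$. The coherence is thus at most $40+o(1)$, and the condition number is $1+o(1)$.

*Every completion gives a solution.* Let $z'$ factor a completion. By (E4) and Lemma 4, after a change of basis $z'$ equals the background at all but $n/100$ vertices. Put $K'=K\setminus H$ and $B=\{v\in K':z_v'\ne z_v\}$.

If $B$ is nonempty, Lemma 3(a) gives a $v\in B$ with at most $0.02d$ $\Omega_1$-neighbors in $B$. By (E3), $v$ has at least $0.68d\ge r$ neighbors in $K'\setminus B$. Their vectors span $\mathbb R^r$, so the observations force $z'_v=z_v$, a contradiction. Thus $B$ is empty.

Each pin has at least $0.7d\ge r$ neighbors in $K'$, so its vector is forced too. The nodes therefore have their prescribed coordinates and solve $\Gamma$. The value of an input variable is the matrix entry between one of its row nodes and a column pin with vector $e_1$. Such a pin exists at every node $t_3$. Accuracy $1/4$ is enough to read the value.

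*Uniqueness.* Let $\rho\ge2\log n$, so that $np_2\ge3\log n$. Condition on $\Omega_1$, on $\pi$, and on the edges of $\Omega_2$ at the nodes. This fixes $K'$, which w.h.p. has at least $0.9n$ vertices on each side. A non-node has fewer than $r$ $\Omega_2$-neighbors in $K'$ with probability $o(1/n)$. So w.h.p. all non-node vectors are forced, and the completion is determined by the solution of $\Gamma$. ∎

### D. Proof of Theorem 5

We guess a small set of vertices and recover the others by linear algebra, in the spirit of exhaustive sampling for dense problems [23].

W.h.p. the pattern has the following property, as does its transpose: for any $t$ disjoint nonempty sets of at most $r$ columns, fewer than $t$ rows observe none of these sets in full. Indeed, the failure probability is at most
$$2(n+1)^{(r+1)t}(1-p^r)^{t^2}=o(1).$$

A *seed* consists of a vertex set $S$, vectors $z_v$ for $v\in S$, and two subspaces $\mathcal A,\mathcal B\subset\mathbb R^r$ given as ranges of $r\times r$ matrices. For $v\in S$ put $L_v=\{z_v\}$. For a row $i\notin S$, let $L_i$ be the set of $u\in\mathcal A$ consistent with the observations between $i$ and $S$. Define $L_j\subset\mathcal B$ for columns in the same way.

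Call the seed *valid* if every $L_v$ is nonempty and
$$\langle u,w\rangle=X_{ij}\qquad\text{for all }(i,j)\in\Omega,\ u\in L_i,\ w\in L_j.\tag{4}$$
For a valid seed, any choice of points in the sets $L_v$ gives a completion.

Suppose a completion exists, with vectors $u_i$ and $w_j$. Repeatedly remove a set of columns whose vectors form a basis of the span of the remaining column vectors. Within $rt$ rounds, either the span becomes zero or $t$ consecutive bases have the same span. Stop there and let $\mathcal B$ be this span. Put the removed columns into $S$. If $\mathcal B\ne0$, add the fewer than $t$ rows that observe none of those $t$ bases in full. Do the same with rows and columns exchanged to define $\mathcal A$. Then $|S|\le2(r^2+1)t$.

Give $S$ its true vectors. Each $L_v$ contains the true vector of $v$, and (4) is immediate if $i$ or $j$ lies in $S$. Otherwise $u-u_i\perp\mathcal B$ and $w-w_j\perp\mathcal A$. Since $w\in\mathcal B$ and $u_i\in\mathcal A$,
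$$\langle u,w\rangle=\langle u_i,w\rangle=\langle u_i,w_j\rangle .$$
So the seed is valid.

The algorithm tries all $n^{O(t)}$ sets $S$. For each, validity is a conjunction of $O(n^2)$ formulas of bounded degree in $O(t)$ free variables, each with $O(r)$ quantified variables. Eliminate these quantifiers separately, and search for a point satisfying the conjunction. When one is found, solve the linear systems $L_v$ over its number field and round the resulting product. By the bounds in Section II-C, the total time is $\exp((t\log n)^{O(1)})$ times a polynomial in the input length. ∎

## References

[1] W. Dai, E. Kerman, and O. Milenkovic, "A geometric approach to low-rank matrix completion," arXiv:1006.2086.

[2] W. Dai, O. Milenkovic, and E. Kerman, "Subspace evolution and transfer (SET) for low-rank matrix completion," arXiv:1006.2195.

[3] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

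[4] E. Candès and B. Recht, "Exact matrix completion via convex optimization," arXiv:0805.4471.

[5] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[6] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," arXiv:2308.03661.

[7] S. Bhojanapalli and P. Jain, "Universal matrix completion," arXiv:1402.2324.

[8] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, 1996.

[9] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, "Computational limits for matrix completion," arXiv:1402.2331.

[10] D. Chawin and I. Haviv, "New hardness results for low-rank matrix completion," arXiv:2506.18440.

[11] D. I. Bernstein, G. Blekherman, and R. Sinn, "Typical and generic ranks in matrix completion," arXiv:1802.09513.

[12] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," arXiv:0902.3846.

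[13] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge University Press, 2024.

[14] L. Rónyai, L. Babai, and M. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 2001.

[15] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, 1954.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] A. Agrachev and Y. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[18] L. Valiant and V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, 1986.

[19] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, 1994.

[20] Y. Peled, "On the $d$-rigidity phase transition in random graphs," arXiv:2605.25711.

[21] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, 1998.

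[22] V. Vapnik and A. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 1971.

[23] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.
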